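# ISOTONIC STOCHASTIC APPROXIMATION SCHEME WITHOUT UNIFORM SEPARATION

Claude

*Autonomous unpublished manuscript*

## Foreword

The scheme of Mukerjee and Charamza locates a root on an unbounded lattice by observing next to the zero of an isotonic fit. Its convergence theorem assumes a signal that stays uniformly away from zero on two half-lines. We show that a nonzero signal at two points is enough, provided that the signal beyond them never has the wrong sign. The loss is any convex function. We assume a scale-free moment bound of order $p>2$, and a tie convention if observations can fall on a kink of the loss. For independent observations that avoid the kinks and satisfy the moment bound, the sign condition is also necessary. The probability of ever straying to distance $r$ is $O(r^{-1/2})$. This rate is attained, and the moment order cannot be lowered to 2.

## Contents

1. Introduction and motivation
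2. One dimensional case
3. Limits of the approach

Appendices 1–3, References

## 1. INTRODUCTION AND MOTIVATION

Suppose that a random variable $Y_x$ can be observed at each integer $x$, and let $H$ be a convex loss with derivative $\psi$. We look for the place where the mean score

$$\nu_x=E\,\psi(Y_x) \qquad /1/$$

changes sign. For $H(y)=y^2/2$ this is the root of the regression function, and for $H(y)=|y|$ it is the root of the median.

Mukerjee (1981) proposed to fit an isotonic least squares regression and to observe at the two points around its zero. Dupač and Herkenrath (1984) compared this with other lattice procedures. Charamza (1989, Theorem 1) proved convergence for convex $H$, and his theorem is the closest earlier result. Among other things, it assumes independent observations, uniformly dominated tails, and conditions that imply

$$\nu_x\le-\varepsilon\quad\text{for all }x\le x_m,\qquad \nu_x\ge\varepsilon\quad\text{for all }x\ge x_M. \qquad /2/$$

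We know of no published convergence theorem for this scheme on the unbounded lattice that dispenses with such a separation.

Condition /2/ fails when the signal fades with distance. For a bounded score it can fail even with a linear regression function, if the scale of the errors grows fast enough. Under the moment and tie assumptions of Chapter 2, we replace /2/ by

$$\nu_{x_m}<0<\nu_{x_M},\qquad \nu_x\le0\ \ (x<x_m),\qquad \nu_x\ge0\ \ (x>x_M).$$

All points but two may therefore return pure noise. The distributions need not be stochastically ordered, continuous, or of comparable scale. They may depend on the past, as long as the scores obey a one-sided stochastic bound.

The law of large numbers is no longer enough here. Instead we bound how far the total score at $x+1$ can fall in terms of the same quantity at $x$. This gives a Markov chain indexed by the lattice. Its logarithm is nearly a centred random walk, and we prove that the chain dies out.

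Describing a process by a chain in the space variable is the Ray–Knight idea, as used by Kesten, Kozlov and Spitzer (1975) and Tóth (1995). Our test function follows the method of Lamperti (1960). Chapter 3 uses the duality of Siegmund (1976).

## 2. ONE DIMENSIONAL CASE

**Notation.**

1/ The lattice is $\mathbb Z$, which is no restriction. The pair $\{k,k+1\}$ is called *cell* $k$.

2/ $H:\mathbb R\to\mathbb R$ is convex, and the minimum in /3/ below is assumed to be attained. The left and right derivatives of $H$ are $\psi_-$ and $\psi_+$.

3/ Integers $x_m<x_M$ are fixed. A point is *outer* if $x\le x_m$ or $x\ge x_M$.

4/ Observations are made one at a time. The *past* of an observation consists of all earlier observations and choices. In the *independent case*, an observation at $x$ has a fixed law $F_x$ given its past.

**ALGORITHM 1** (Mukerjee, Charamza).

1/ Observe once at each point of a finite nonempty lattice interval $X_0$.

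2/ At step $n=0,1,\dots$, let $y_{xj}$ be the values observed so far at $x$. Choose a nondecreasing function $t_n$ on $X_n$ that minimizes

$$\sum_{x\in X_n}\sum_j H\big(y_{xj}-t(x)\big). \qquad /3/$$

Let $\theta_{nm}$ be the last point where $t_n<0$, or $\min X_n-1$ if there is none. Let $\theta_{nM}$ be the first point where $t_n>0$, or $\max X_n+1$ if there is none.

3/ Choose $\theta_n\in(\theta_{nm},\theta_{nM})$ and put $k_n=\lfloor\theta_n\rfloor$. *Use* cell $k_n$, that is, observe at both of its points. Put $X_{n+1}=X_n\cup\{k_n,k_n+1\}$ and return to 2/.

\- - -

The property we want is

$$P\big[\text{only finitely many observations are made outside }[x_m,x_M]\big]=1. \qquad /4/$$

It implies Charamza's conclusion $P[\theta_n\notin[x_m,x_M]\text{ infinitely often}]=0$.

**ASSUMPTIONS.**

**B0** For each outer $x$ there is an integrable random variable $\eta_x$ such that every observation $Y$ at $x$ satisfies, for all real $s$,

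$$P[\psi_-(Y)>s\mid\text{past}]\ge P[\eta_x>s]\quad\text{if }x\ge x_M,$$
$$P[-\psi_+(Y)>s\mid\text{past}]\ge P[\eta_x>s]\quad\text{if }x\le x_m.$$

We write $\mu_x=E\eta_x$ and $\sigma_x^2=\operatorname{Var}\eta_x$. In the independent case $\eta_x$ may be the signed score itself.

**B1** $\mu_x\ge0$ for all outer $x$, with strict inequality at $x_m$ and $x_M$.

**B2** There are $p>2$ and $M$ such that, for all outer $x$, we have $0<\sigma_x<\infty$ and $E|\eta_x-\mu_x|^p\le M\sigma_x^p$.

**B3** At least one of the following holds.

a/ Almost surely, $H$ is differentiable at every observed value.

b/ The algorithm never uses a cell where $t_n$ vanishes at both points.

**B4** $\mu_x>0$ for all outer $x$, and $\sum_{x\le x_m}q_x=\sum_{x\ge x_M}q_x=\infty$. Here $q_x$ is the probability that all partial sums of independent copies of $\eta_x$ are positive.

B3a is automatic for least squares and for Huber's loss, and then all choices in the algorithm are free. B3b can always be met, for example by taking $\theta_n=\theta_{nm}+\frac12$.

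**THEOREM 1.** Assume B0.

a/ Under B1, B2 and B3, relation /4/ holds. Moreover, there is a constant $C$, depending on the model and on $X_0$, such that

$$P[\text{some observation is made at a point with }|x|>r]\le C r^{-1/2},\qquad r\ge1. \qquad /5/$$

b/ Under B4, relation /4/ holds for all choices in the algorithm.

The proof is in Appendix 1.

\- - -

Part a/ is the main result. Part b/ is elementary, and it already contains the earlier theorem.

**COROLLARY 1.** In the independent case, suppose that the variables $\psi_-(Y_x)$, $x\ge x_M$, and $-\psi_+(Y_x)$, $x\le x_m$, are uniformly integrable, with means at least $\varepsilon>0$. Then /4/ holds. In particular, Theorem 1 of Charamza (1989), with his level $\alpha$ equal to the level 0 used by the algorithm, holds without his assumptions A3–A6.

For quantiles, no tail or density condition remains, and outliers may be chosen with knowledge of the past.

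**COROLLARY 2.** Let $H(y)=y(\tau-I[y<0])$ with $0<\tau<1$, and assume B3. Suppose that

$$P[Y<0\mid\text{past}]\ge\tau\ \text{ at all }x\le x_m,\qquad P[Y\le0\mid\text{past}]\le\tau\ \text{ at all }x\ge x_M,$$

and that at $x_m$ and $x_M$ these inequalities hold with a fixed positive margin. Then /4/ and /5/ hold.

In the independent case the sign condition is exact.

**THEOREM 2.** Consider the independent case. Suppose that $H$ is differentiable $F_x$-almost everywhere for every $x$, and that the scores $\psi(Y_x)$, $x\in\mathbb Z$, satisfy the bounds in B2. Then /4/ holds for every $X_0$ and all choices in the algorithm if and only if there are integers $x'<x''$ in $[x_m,x_M]$ with

$$\nu_{x'}<0<\nu_{x''},\qquad \nu_x\le0\ \ (x<x'),\qquad \nu_x\ge0\ \ (x>x'').$$

For example, Theorem 2 covers least squares with $Y_x=m(x)+s(x)e$, where $Ee=0$ and $0<E|e|^p<\infty$ for some $p>2$. No growth condition on $m$ or on $s>0$ is needed.

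The corollaries and Theorem 2 are proved in Appendix 2.

## 3. LIMITS OF THE APPROACH

Neither the rate in /5/ nor the moment order in B2 can be improved.

**THEOREM 3.** Consider the independent case with $H(y)=y^2/2$, $x_m=0$, $x_M=1$, $X_0=\{1\}$, and choices obeying B3b. Put $m(0)=-1$, $m(1)=1$, and $m(x)=0$ elsewhere.

a/ If $Y_x=m(x)+e$ with $e$ standard normal, the probability in /5/ is at least $cr^{-1/2}$ for some $c>0$ and all $r\ge1$.

b/ There are laws $F_x$ of variance 1, with negative means for $x\le0$ and positive means for $x\ge1$, for which $P[\theta_n\to\infty]>0$. Thus Theorem 1a is false with $p=2$.

c/ For each $\alpha\in(1,2)$ there is a centred error $e$, with finite moments of all orders below $\alpha$, such that /4/ fails for $Y_x=m(x)+e$.

The proof is in Appendix 3. We do not decide the case of a single additive error law that has a finite variance but no higher moment.

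## APPENDIX 1

The reflection $x\to-x$, $y\to-y$, $H(y)\to H(-y)$ preserves the rules for choosing cells. It is therefore enough to treat the cells $k\ge x_M$.

Let $W_n^\pm(x)$ be the sum of $\psi_\pm(y)$ over the observations at $x$ available at step $n$. It is zero outside $X_n$. We write $W_n=W_n^-$, and *score* means $\psi_-(y)$. Put $k_n^-=\theta_{nm}$ and $k_n^+=\theta_{nM}-1$, so that $k_n^-\le k_n\le k_n^+$.

**LEMMA 1.**

a/ For every $j$,

$$\sum_{j\le x\le k_n^+}W_n^-(x)\le0,\qquad \sum_{k_n^-<x\le j}W_n^+(x)\ge0 .$$

b/ Under B3b, both inequalities also hold with $k_n$ in place of $k_n^\pm$.

c/ Suppose that $x>\max X_0$ and that cell $x$ is first used at step $n$. Then $x$ has already been observed, only through cell $x-1$, and $W_n(x)\le0$. If cell $x$ is never used, no point beyond $x$ is observed.

**PROOF.** Let $k=k_n^+$ in a/ and $k=k_n$ in b/. We may assume $k\in X_n$. Then $t_n\le0$ up to $k$, and either $k=\max X_n$ or $t_n(k)<t_n(k+1)$. So $t_n$ can be raised slightly on $[j,k]\cap X_n$ without losing monotonicity.

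Optimality gives $\sum\psi_-(y-t_n(x))\le0$, where the sum is over the observations in this block. Since $\psi_-(y)\le\psi_-(y-t_n(x))$, the first inequality follows. The second is its reflection.

In c/, the point $x+1$ can enter the design only through cell $x$. At the first use of that cell we therefore have $x=\max X_n=k_n^+$, and a/ applies.

\- - -

**LEMMA 2.** Give each observation at a point $x\ge x_M$ a label from a countable set. Suppose that the past determines the label and that the label determines $x$. Then, on an enlarged probability space, there are mutually independent i.i.d. sequences, one for each label and distributed as the corresponding $\eta_x$, such that the $i$-th score with a given label is at least the $i$-th term of its sequence.

**PROOF.** This is the usual quantile coupling followed by optional skipping. Let a score $\xi$ have conditional distribution function $F$ given the past, and let $\omega$ be a fresh uniform variable. Then $\upsilon=F(\xi-)+\omega(F(\xi)-F(\xi-))$ is uniform and independent of the past, including the earlier $\omega$'s. By B0, $\xi=F^{-1}(\upsilon)\ge G_x^{-1}(\upsilon)$, where $G_x$ is the distribution function of $\eta_x$.

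Sort the variables $\upsilon$ by label, and complete any finite sequence with fresh uniforms. To check independence, attach to finitely many positions bounded functions with integral 1 over $[0,1]$. Their product over the positions filled so far is a bounded martingale with mean 1. The completed product thus also has mean 1, which proves the claim.

\- - -

**PROOF OF THEOREM 1b.** Label each observation by its point. By B4 and the second Borel–Cantelli lemma, there is almost surely an outer $x>\max X_0$, $x\ge x_M$, whose sequence has only positive partial sums. By Lemma 1c, no point beyond $x$ is observed.

For each $z\ge x_M$, the strong law shows that $W_n(z)$ is bounded below in $n$, and that it tends to infinity if $z$ is observed infinitely often. Every use of a cell $k\ge x_M$ requires $\sum_{k\le z\le k_n^+}W_n(z)\le0$. Hence each of the finitely many such cells that are reached is used finitely often.

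\- - -

We turn to part a/. Write $W_n(x)=A_n(x)+B_n(x)$, where $A_n(x)$ is the contribution of the uses of cell $x-1$. With empty sums equal to zero, define

$$U_n(x)=A_n(x)+\max_{j\le x-1}\sum_{z=j+1}^{x-1}W_n(z),\qquad V_n(x)=-B_n(x)-\min_{j\ge x}\sum_{z=x+1}^{j}W_n(z),$$

and put $\ell_n(x)=\min\{U_n(x),V_n(x)\}$.

A use of cell $x$ at step $n$ is *regular* if $W_n(x)\le0$, and *exceptional* otherwise. Under B3b all uses are regular, by Lemma 1b. The next lemma limits the exceptional uses under B3a.

**LEMMA 3.** Under B3a, $\ell_n(x)$ is nonincreasing in $n$, and it equals $V_n(x)$ whenever $k_n<x$. At an exceptional use of cell $x$, with new scores $\xi$ at $x$ and $\xi'$ at $x+1$,

$$\ell_n(x)\ge A_n(x),\qquad \ell_{n+1}(x)\le\ell_n(x)-\xi^+I[\xi'\ge0].$$

**PROOF.** Put $S(k)=\sum_{z\le k}W_n(z)$. Since $W_n^-=W_n^+$, Lemma 1a says that $S(k_n^+)\le S(j)$ for $j\le k_n^+$, and that $S(k_n^-)\le S(j)$ for $j\ge k_n^-$. So both $k_n^-$ and $k_n^+$ minimize $S$. Also

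$$U_n(x)-V_n(x)=\min_{j\ge x}S(j)-\min_{j<x}S(j).$$

If $k_n<x$, then $U_n(x)\ge V_n(x)$, and the step leaves $V_n(x)$ unchanged. If $k_n\ge x$, then $U_n(x)\le V_n(x)$, and the step leaves $U_n(x)$ unchanged. This proves the first statement.

At an exceptional use, $S(x)>S(x-1)$, so $k_n^-<x\le k_n^+$. Hence $\ell_n(x)=V_n(x)=U_n(x)\ge A_n(x)$. Finally, $V_{n+1}(x)\le V_n(x)-\xi$ if $\xi'\ge0$.

\- - -

Apply Lemma 2 with the following labels:

- one for each initial observation;
- one for the observations at $x_M$ made through cell $x_M-1$;
- four for each cell $x\ge x_M$, according to the point and the type of use.

Centre and standardize the four sequences of cell $x$. Call them $b,a$ for regular uses and $b',a'$ for exceptional uses. The sequences $b,b'$ belong to the point $x$, and $a,a'$ to the point $x+1$. By B1, each of these scores is at least $\sigma_x$, respectively $\sigma_{x+1}$, times the corresponding term.

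For a sequence $h$, put $h[u]=h_1+\dots+h_u$ and $d_h(u)=\max_{0\le v\le u}(-h[v])$. For $y\ge0$ define

$$T(y)=\min\{u\ge1:b[u]>y\},\qquad T'(y)=\min\{u\ge1:-a[u]>y\},$$

$$K=\min\Big\{i\ge1:\sum_{l\le i}(b'_l)^+I[a'_l\ge0]>y\Big\},\qquad N=T\big(y+d_{b'}(K)\big),$$

$$\Phi_x(y)=d_a(N)+d_{a'}(K).$$

All these quantities are almost surely finite and nondecreasing in $y$. We say that cell $x$ *closes at* $y$ if $a_1,\dots,a_N$ and $a'_1,\dots,a'_K$ are all positive.

Let $D_x$ be the sum of the negative parts of the minorants that Lemma 2 gives for the initial scores at points $\ge x$. It is integrable, and it vanishes for $x>\max X_0$.

Let $R_{x_M}=\sup_u d_h(u)/\sigma_{x_M}$, where $h$ is the uncentred sequence belonging to cell $x_M-1$. By the inequality of Kingman (1962), a walk whose steps have mean $-\mu<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\mu)$. So $ER_{x_M}<\infty$. Define recursively

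$$y_x=R_x+D_x/\sigma_x,\qquad R_{x+1}=\Phi_x(y_x).$$

The four sequences of cell $x$ are independent of $y_x$ and of the sequences of the earlier cells.

**LEMMA 4.** For every $x\ge x_M$ and every $n$, we have $A_n(x)\ge-\sigma_xR_x$. Cell $x$ has at most $K$ exceptional and $N$ regular uses, where $K$ and $N$ are evaluated at $y_x$. If $x\ge\max X_0$ and cell $x$ closes at $y_x$, then no point beyond $x+1$ is observed.

**PROOF.** The bound on $A_n$ holds at $x_M$. Suppose that it holds at $x$.

Exceptional uses need to be considered only under B3a. We have $\ell_0(x)\le V_0(x)\le D_x$. At exceptional use number $i+1$, Lemma 3 gives

$$-\sigma_xR_x\le\ell_n(x)\le D_x-\sigma_x\sum_{l\le i}(b'_l)^+I[a'_l\ge0].$$

Hence $i<K$. At regular use number $u+1$,

$$0\ge W_n(x)\ge-\sigma_xR_x-D_x-\sigma_xd_{b'}(K)+\sigma_xb[u],$$

which is impossible for $u=N$. The two counts follow, and they give $A_n(x+1)\ge-\sigma_{x+1}\Phi_x(y_x)$. This completes the induction.

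If cell $x$ closes, every score that it contributes to $x+1$ is positive. Lemma 1c then excludes any use of cell $x+1$.

\- - -

We may assume $p\le3$. Put $\gamma=(p-2)/(2(p+1))$ and $\beta=\gamma/8$. Let

$$g_0(y)=\log y+1-y^{-\beta},\qquad g=g_0\text{ on }[1,\infty),\qquad g=0\text{ on }[0,1].$$

**LEMMA 5.** There are $y_*\ge3$ and $c>0$, depending only on $p$ and $M$, with the following properties.

a/ For $y\ge y_*$, we have $Eg(\Phi_x(y))\le g(y)$ and $P[g(\Phi_x(y))\le g(y)-1]\ge c$.

b/ For $y\le y_*$, we have $Eg(\Phi_x(y))\le g(y_*)$, and cell $x$ closes at $y$ with probability at least $c$.

**PROOF.** Constants depend only on $p$ and $M$. We drop the index $x$.

*Step 1: exceptional uses.* Let $\eta$ be any standardized term. Hölder's inequality gives $E|\eta|\ge M^{-1/(p-2)}$. Also $E|\eta|/2=E\eta^+\le s+P[\eta\ge s]^{1/2}$ for $s>0$. So $P[\eta\ge c_0]\ge c_0$ for some $c_0>0$.

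Thus $K$ is at most the waiting time for $\lfloor y/c_0\rfloor+1$ successes, each of probability at least $c_0^2$. Hence $EK\le C(1+y)$. Since $K$ is a stopping time for the pairs $(b'_l,a'_l)$, Doob's inequality and Wald's identity give

$$P[d_{b'}(K)>w]+P[d_{a'}(K)>w]\le C(1+y)/w^2. \qquad /L1/$$

*Step 2: regular uses.* We use the following theorem of Borovkov (1973). For i.i.d. standardized steps $\eta$ and $2<p\le3$, the Prokhorov distance in $C[0,1]$ between the normalized $n$-step polygon and Brownian motion is at most $C(n^{1-p/2}E|\eta|^p)^{1/(p+1)}$.

Let $\zeta,\zeta'$ be independent standard normal variables. The maximum is a Lipschitz functional, and $|\zeta|$ has a bounded density. Therefore

$$\sup_{y\ge0}\big|P[T(y)\le n]-P[|\zeta|\sqrt n>y]\big|\le Cn^{-\gamma}.$$

It follows that

$$\sup_{s}\big|P[T(y)\le s]-P[y^2/\zeta^2\le s]\big|\le Cy^{-\gamma},\qquad y\ge1. \qquad /L2/$$

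Indeed, for $s\ge y$ take $n=\lfloor s\rfloor$; the rounding costs $O(1/s)$. For $s<y$, both probabilities are at most $1/y$, by the inequalities of Kolmogorov and Chebyshev.

The same estimate holds for $T'$, which is independent of $T$. The events $d_a(T(y))>z$ and $T'(z)\le T(y)$ coincide. With $\Gamma=|\zeta'/\zeta|$ we obtain

$$\big|P[d_a(T(y))>z]-P[y\Gamma>z]\big|\le C(y^{-\gamma}+z^{-\gamma}),\qquad y,z\ge1. \qquad /L3/$$

The variable $\Gamma$ has density $2/(\pi(1+t^2))$ on $(0,\infty)$. Its logarithm is symmetric and has a bounded density.

*Step 3: two tail bounds.* We claim that, for $y\ge1$,

$$P[\Phi(y)>ty]\le P[\Gamma>t]+Cy^{-\gamma/2}\qquad(t>0), \qquad /L4/$$

$$P[\Phi(y)>ty]\le Ct^{-\gamma/4}\qquad(t\ge1). \qquad /L5/$$

Inequality /L4/ is trivial for bounded $y$, and also for $t<y^{-1/8}$. Otherwise put $w=y^{3/4}$. By /L1/ and /L3/, its left side is at most

$$Cy^{-1/2}+P[d_a(T(y+w))>ty-w]\le P\Big[\Gamma>\frac{ty-w}{y+w}\Big]+Cy^{-\gamma/2}.$$

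The fraction equals $t(1+O(y^{-1/8}))$, and /L4/ follows.

The left side of /L5/ is at most

$$P[d_{b'}(K)>t^{1/4}y]+P[d_{a'}(K)>ty/2]+P[T(2t^{1/4}y)>ty^2]+P[d_a(\lfloor ty^2\rfloor)>ty/2].$$

The first two terms are $O(t^{-1/2})$ by /L1/. The third is $O(t^{-\gamma/4})$ by /L2/. The fourth is at most $4/t$ by Kolmogorov's inequality.

*Step 4: the drift.* We have $0\le g'(z)\le2/z$ for $z>1$. Use /L4/ for $z\le y^3$ and /L5/ for $z>y^3$:

$$Eg(\Phi(y))-Eg(y\Gamma)=\int_1^\infty g'(z)\big(P[\Phi(y)>z]-P[y\Gamma>z]\big)\,dz\le Cy^{-\gamma/2}(1+\log y).$$

The density of $y\Gamma$ is at most $1/y$, the function $g_0$ is integrable on $(0,1)$, and $E\log\Gamma=0$. So

$$Eg(y\Gamma)\le Eg_0(y\Gamma)+C/y=g(y)-(E\Gamma^{-\beta}-1)y^{-\beta}+C/y.$$

Here $E\Gamma^{-\beta}$ is finite, and it exceeds 1 by Jensen's inequality. As $\beta<\gamma/2$, the negative term dominates for large $y$. This proves the first assertion of a/. The second follows from /L4/ with $t=1/3$, because $g(y/3)\le g(y)-1$ for $y\ge3$.

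*Step 5: small $y$.* The first assertion of b/ follows from a/ by monotonicity. Let $j=\lfloor y_*/c_0\rfloor+1$. With probability at least $c_0^{4j}$, the first $j$ terms of all four sequences are at least $c_0$. In that case $K\le j$, $d_{b'}(K)=0$ and $N\le j$, so the cell closes.

\- - -

**PROOF OF THEOREM 1a.** Let $x_0=\max\{x_M,\max X_0+1\}$, so that $y_x=R_x$ for $x\ge x_0$. We have $|g(y)-\log(1+y)|\le1$, and $R_{x_M}$ and the $D_x$ are integrable. Finitely many applications of Lemma 5 therefore give $Eg(R_{x_0})<\infty$.

Let $\rho$ be the least $j\ge1$ such that cell $x=x_0+j-1$ closes at $R_x$. Put

$$\Lambda_j=\big(C_1+g(R_{x_0+j})\big)I[\rho>j],\qquad C_1=\max\{1,g(y_*)/c\}.$$

Reveal the sequences one cell at a time, and let $\mathcal G_j$ be the information available before cell $x_0+j$ is revealed.

The process $\Lambda_j$ is a nonnegative supermartingale. For $R_{x_0+j}\ge y_*$ this follows from Lemma 5a. For smaller values, Lemma 5b bounds the conditional mean of $\Lambda_{j+1}$ by $C_1(1-c)+g(y_*)\le C_1$. In both cases, on $[\rho>j]$ the process falls by at least 1 with conditional probability at least $c$.

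We finish with a standard survival estimate. For $\lambda>0$ and real $\Delta$,

$$\exp(-\lambda\Delta)\ge1-\lambda\Delta+\tfrac12\lambda^2I[\Delta\le-1].$$

Hence

$$E[\exp(-\lambda\Lambda_{j+1})\mid\mathcal G_j]\ge\exp(-\lambda\Lambda_j)\big(1+\tfrac12c\lambda^2I[\rho>j]\big).$$

Taking expectations and summing over $j$ gives

$$\tfrac12c\lambda^2\,E\sum_{j<\rho}\exp(-\lambda\Lambda_j)\le1-E\exp(-\lambda\Lambda_0)\le\lambda E\Lambda_0.$$

The maximal inequality gives $P[\sup_j\Lambda_j>1/\lambda]\le\lambda E\Lambda_0$. Outside this event, $\rho>r$ makes the sum above at least $r/3$. So

$$P[\rho>r]\le\Big(\lambda+\frac{6}{c\lambda r}\Big)E\Lambda_0 .$$

Take $\lambda=r^{-1/2}$. By Lemma 4, no point beyond $x_0+\rho$ is observed, and every cell $x\ge x_M$ is used finitely often. Together with the reflected statement, this proves /4/ and /5/.

## APPENDIX 2

**PROOF OF COROLLARY 1.** By uniform integrability, there is $J$ such that the signed scores, truncated from above at $J$, all have mean at least $\varepsilon/2$. Take these truncations as $\eta_x$.

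Let $S_u$ be the walk with steps $\eta_x$. Then $S_n$ is at most $J$ times the number of strict ascending ladder epochs up to $n$. By time reversal, $u$ is such an epoch with probability $P[S_1>0,\dots,S_u>0]$, which tends to $q_x$. Taking expectations and dividing by $n$ gives $q_x\ge\mu_x/J\ge\varepsilon/(2J)$. So B4 holds.

It remains to check that Charamza's hypotheses imply ours. He works with the loss $H(y-\theta)$ minus a function of $y$ alone. His A1 makes this uniformly integrable for each $\theta$. Hence the differences $H(Y_x\pm1)-H(Y_x)$ are uniformly integrable. So are the scores, because

$$H(y)-H(y-1)\le\psi_-(y)\le\psi_+(y)\le H(y+1)-H(y).$$

His A2′ at $\theta=0$ supplies $\theta',\delta'>0$ with $E[H(Y_x)-H(Y_x-\theta')]>\delta'$ for all $x\ge x_M$. By convexity, $E\psi_-(Y_x)\ge\delta'/\theta'$. His A2 gives the reflected bound.

\- - -

**PROOF OF COROLLARY 2.** Here $\psi_-(y)=\tau-I[y\le0]$ and $-\psi_+(y)=I[y<0]-\tau$. Reduce the margin, if necessary, below $\min(\tau,1-\tau)$. Let $\eta_x$ have the two-point law for which the assumed bound is an equality. Only finitely many laws occur, and all are nondegenerate. So B0–B2 hold, and Theorem 1a applies.

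\- - -

**PROOF OF THEOREM 2.** Sufficiency is Theorem 1a with $x',x''$ in place of $x_m,x_M$.

For necessity, choose $\theta_n=\theta_{nm}+\frac12$. By Lemma 1b, a use of cell $k$ then requires $W_n(k+1)\ge0$. The successive scores at each point may be read from an i.i.d. sequence. We need two facts.

(i) Let $\nu_z<0$ and $X_0=\{z\}$. With positive probability, all partial sums at $z$ are negative. Then cell $z-1$ is never used, so only cells $k\ge z$ are used.

(ii) Under /4/, let $k\in[x_m,x_M-1]$ be the largest cell that is used infinitely often. The point $k+1$ is eventually observed only through cell $k$. So all but finitely many partial sums at $k+1$ are nonnegative. For a nondegenerate walk with mean at most zero, this has probability zero. Hence $\nu_{k+1}>0$ almost surely.

By (i) and /4/, $\nu_z\ge0$ for $z\ge x_M$. By (ii), there is a largest $x''\in[x_m,x_M]$ with $\nu_{x''}>0$. If $\nu_z<0$ for some $z\in(x'',x_M)$, then (i) and (ii) would give a point of $(z,x_M]$ with positive mean, contrary to the choice of $x''$. So $\nu_x\ge0$ for all $x>x''$.

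Reflection gives $x'$. Since $\nu_{x'}<0$, we have $x'<x''$.

## APPENDIX 3

We first prove two lemmas. In both, $Y_x=m(x)+e$, where $e$ is centred and has a density.

Read the observations of each cell $x\ge2$ from independent i.i.d. sequences $b$ (at $x$) and $a$ (at $x+1$), distributed as $e$. Define $T$ and $T'$ as in Appendix 1. For $y,z\ge0$ put

$$\Psi(y)=\max_{0\le u\le T(y)}\big\{-a[u]-(b[u]-y)^+\big\},\qquad \Psi^*(z)=\max_{0\le u\le T'(z)}\big\{b[u]-(-a[u]-z)^+\big\}.$$

Let $Z_j$ be the Markov chain obtained by applying the maps $\Psi$ of cells $2,3,\dots$ in turn. Let $Z_j^*$ be a chain driven by independent copies of $\Psi^*$. In this appendix, $\rho=\min\{j\ge1:Z_j=0\}$. A subscript on $P$ or $E$ indicates the starting value.

**LEMMA 6.** Let $G$ be the event that the first three observations are negative. On $G$, let $-Z_0$ be the first observation at the point 2. Almost surely on $G$, if only finitely many observations are made outside $[0,1]$, then cell $2+j$ is used for every $j<\rho$.

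**PROOF.** Eventually only cell 0 is used. For $x\ge2$, the sequence $V_n(x)$ thus has a final value $V(x)$. By Lemma 3, $V(x)\le U_n(x)$ for every $n$. On $G$ the first step uses cell 1, and so $V(2)\le U_1(2)=-Z_0$.

Suppose that $V(x)\le-y$, where $y=Z_{x-2}>0$. Let $N$ now denote the total number of uses of cell $x$. The definition of $V_n$ gives

$$V(x)=-b[N]+\max\{0,\,V(x+1)-a[N]\}.$$

Hence $b[N]\ge y$ and $V(x+1)\le a[N]+b[N]-y$. Almost surely no partial sum of $b$ equals $y$, so $N\ge T(y)\ge1$.

For $u<N$, Lemma 1b gives $U_n(x+1)=a[u]$ at use number $u+1$. Altogether,

$$V(x+1)\le a[u]+(b[u]-y)^+\qquad\text{for all }u\le N.$$

Thus $V(x+1)\le-\Psi(y)$, and the lemma follows by induction.

\- - -

**LEMMA 7.** For all $y\ge0$ and all integers $r\ge0$, we have $P_y[\rho\le r]=P_0[Z_r^*>y]$.

**PROOF.** Let $u=\min\{T(y),T'(z)\}$. Checking the cases $T<T'$, $T=T'$ and $T>T'$ shows that

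$$\Psi(y)>z\iff-a[u]-z>b[u]-y .$$

In the same way, $\Psi^*(z)>y$ is equivalent to the opposite strict inequality. Equality has probability zero. Hence

$$P[\Psi^*(z)>y]=P[\Psi(y)\le z].$$

The lemma is trivial for $r=0$. Assume it for $r$, and take $\Psi$ independent of $Z_r^*$. The variable $\Psi(y)$ has no atom in $(0,\infty)$, so

$$P_0[Z_{r+1}^*>y]=P[\Psi(y)=0]+P_0[0<\Psi(y)<Z_r^*]=P_y[\rho\le r+1].$$

The last equality uses the induction hypothesis and the Markov property.

\- - -

**PROOF OF THEOREM 3.**

a/ Since $e$ is symmetric, $Z$ and $Z^*$ have the same transition law. By Lemma 7,

$$u_r:=P_0[Z_r=0]=P_0[\rho>r]\le P_y[\rho>r]\qquad(y\ge0).$$

Decomposing according to the last visit to zero up to time $r$ gives $\sum_{j=0}^ru_ju_{r-j}=1$. So $\sum_ru_rs^r=(1-s)^{-1/2}$, and

$$u_r=\binom{2r}{r}4^{-r}\sim(\pi r)^{-1/2}.$$

These are the numbers familiar from Sparre Andersen's theorem.

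Theorem 1a gives /4/. By Lemma 6, the point $r+3$ is observed with probability at least $P[G]\,u_r$, and $P[G]>0$.

b/ For $x\ge1$, let $Y_x=2^{-x-1}+e_x$. Here $e_x=-2^{-x}$ with probability $(1+4^{-x})^{-1}$, and $e_x=2^x$ otherwise. Then $Ee_x=0$ and $Ee_x^2=1$. For $x\le0$, let $Y_x$ have the law of $-Y_{1-x}$.

Read the observations at each point from an i.i.d. sequence. With probability $\prod_{x\ge1}(1+4^{-x})^{-2}>0$, the first two terms are negative at every $x\ge1$. On this event every fit is negative, and the algorithm uses cells $1,2,3,\dots$ once each.

c/ Let $X$ be the stable process without positive jumps for which $E\exp(\lambda X_t)=\exp(t\lambda^\alpha)$, $\lambda\ge0$. Let $e$ have the law of $-X_1$. It is centred, has a positive density on $\mathbb R$, and has moments of all orders below $\alpha$. Also $P[X_t>0]=1/\alpha$.

Let $J_+$ and $J_-$ be independent, with the laws of $\sup_{t\le1}X_t$ and $-\inf_{t\le1}X_t$. Let $\tau$ be an independent standard exponential variable. The Wiener–Hopf factors of $X$ are (Bertoin 1996, Chapter VII)

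$$E\exp(-\lambda\tau^{1/\alpha}J_+)=\frac1{1+\lambda},\qquad E\exp(-\lambda\tau^{1/\alpha}J_-)=\frac{1-\lambda}{1-\lambda^\alpha}.$$

As $\alpha<2$, the second transform exceeds the first for $\lambda>0$. The formula $\log v=\int_0^\infty(\exp(-\lambda)-\exp(-\lambda v))\,d\lambda/\lambda$ then shows that $E\log J_-<E\log J_+$, both being finite. The transforms also show that $EJ_-<\infty$ and $EJ_+^{-1/2}<\infty$. Hence, for some small $\delta\in(0,1)$,

$$\kappa:=E(J_-/J_+)^\delta<1.$$

Take $-a[u]=X_u$, and let $T_c(z)=\inf\{t:X_t>z\}$. This time has the law of $(z/J_+)^\alpha$, and $X_{T_c(z)}=z$. We claim that

$$\sup_{z\ge0}E\big(T'(z)-T_c(z)\big)^{\delta/\alpha}<\infty. \qquad /L6/$$

At the time $\lceil T_c(z)\rceil$, the deficit $w=(z-X)^+$ has mean at most $E|X_1|$. The expected number of further ascending ladder steps needed to exceed $z$ is at most $C(1+w)$. By Sparre Andersen's formula (Feller 1971, XII.7), the duration of a ladder step has generating function $1-(1-s)^{1/\alpha}$. It therefore has a finite moment of order $\delta/\alpha$. Wald's identity and the subadditivity of $t^{\delta/\alpha}$ give /L6/.

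Now $\Psi^*(z)\le\max_{0\le u\le T'(z)}b[u]$, and $b$ is independent of $T'(z)$. By scaling and /L6/,

$$E\Psi^*(z)^\delta\le EJ_-^\delta\cdot E\,T'(z)^{\delta/\alpha}\le\kappa z^\delta+C.$$

Thus $\sup_rE_0(Z_r^*)^\delta<\infty$. Lemma 7 gives $P_y[\rho<\infty]\le Cy^{-\delta}$.

On $G$, the variable $Z_0$ exceeds any given level with positive probability. So $G\cap[\rho=\infty]$ has positive probability. On this event, finitely many observations outside $[0,1]$ would, by Lemma 6, force every cell $x\ge2$ to be used, which is a contradiction. Hence /4/ fails.

\- - -

## REFERENCES

[1] Bertoin, J. (1996). *Lévy Processes.* Cambridge University Press.

[2] Borovkov, A. A. (1973). On the rate of convergence for the invariance principle. *Theory Probab. Appl.* 18, 207–225.

[3] Charamza, P. (1989). *Non-standard stochastic approximation scheme.* IIASA Working Paper WP-89-023.

[4] Dupač, V., Herkenrath, U. (1984). On integer stochastic approximation. *Aplikace matematiky* 29, 372–383.

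[5] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[6] Kesten, H., Kozlov, M. V., Spitzer, F. (1975). A limit law for random walk in a random environment. *Compositio Math.* 30, 145–168.

[7] Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* 49, 315–324.

[8] Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process I. *J. Math. Anal. Appl.* 1, 314–330.

[9] Mukerjee, H. G. (1981). A stochastic approximation by observations on a discrete lattice using isotonic regression. *Ann. Statist.* 9, 1020–1025.

[10] Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* 4, 914–924.

[11] Tóth, B. (1995). The "true" self-avoiding walk with bond repulsion on Z: limit theorems. *Ann. Probab.* 23, 1523–1556.
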